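\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{THEO}{Theorem}[section]
\newtheorem{LEMM}[THEO]{Lemma}
\newtheorem{CORO}[THEO]{Corollary}
\newtheorem{ALGO}[THEO]{Algorithm}
\theoremstyle{definition}
\newtheorem{EXAM}[THEO]{Example}
\newtheorem{REMA}[THEO]{Remark}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\noindent{\Large\bf A constant-factor approximation of the relaxation gap in\\[2pt] equal deployment for pedigrees with bounded inbreeding}

\vspace{0.5cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract:}
The equal deployment (ED) problem selects $N$ genotypes from a pedigree so as to balance genetic gain against group coancestry. A selection is usually judged by its gap to the bound of the second-order cone programming (SOCP) relaxation. We ask how close a polynomial-time method can come to the smallest gap that the given instance allows.

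For the Lagrangian form of the problem, we give a deterministic polynomial-time method whose gap is at most $32(1+F)/(1-F)$ times the optimal gap, where $F$ is the largest inbreeding coefficient in the pedigree. The pedigree may have any size and depth, and candidates may descend from other candidates. The method rests on a new family of valid inequalities, each generated in a linear number of arithmetic operations. For the constrained form, it attains the optimal gain up to the effect of one swap, with a violation of the coancestry limit that is bounded in terms of the gap of the instance and one swap.

We also evaluate the semidefinite programming (SDP) relaxation and the steepest-ascent method on the Lagrangian form. For non-inbred pedigrees with discrete generations, the SDP relaxation closes at least half of the gap, and every local optimum has at most nine times the optimal gap. Both constants are sharp, and both guarantees fail when generations overlap. Unless $\mathrm{P}=\mathrm{NP}$, the gap has no polynomial-time approximation scheme on pedigrees, and no constant-factor approximation for general nonnegative positive definite matrices.

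\vspace{0.3cm}
\noindent{\bf MSC classification:}
90C11 Mixed integer programming,
90C20 Quadratic programming,
90C22 Semidefinite programming,
90C59 Approximation methods and heuristics,
92-08 Biology (Computational methods).

\section{Introduction}

A breeder who keeps only the best genotypes tends to keep close relatives, and so loses the diversity on which later gain depends. Meuwissen~\cite{Meu} controlled this loss by a quadratic constraint on group coancestry. When contributions are continuous, the resulting problem is an SOCP problem, which Yamashita et al.~\cite{YMS} solved quickly by exploiting sparsity.

When $N$ genotypes must contribute equally, we have the ED problem
\begin{equation}\label{eq:ED}
\begin{array}{lclcl}
OPT_{ED}&:=&\max&:& g^Ty/N\\
&&\mbox{subject to}&:& y^TAy/N^2\le 2\theta,\quad y\in Y.
\end{array}
\end{equation}
Here, $g\in\R^Z$ lists the estimated breeding values of the $Z$ members of a pedigree, $A$ is the Wright numerator relationship matrix, and $\theta$ is the limit on group coancestry. The set $Y$ consists of the vectors $y\in\{0,1\}^Z$ with exactly $N$ ones, where some coordinates may be fixed in advance. For example, an ancestor that is not a candidate is fixed to zero. Replacing $Y$ by its convex hull gives the SOCP relaxation, with optimal value $OPT_{SOCP}$.

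Mullin and Belotti~\cite{MB} solved (\ref{eq:ED}) by branch-and-bound, and Safarina, Mullin and Yamashita~\cite{SMY} accelerated the search by outer approximations of the cone. Neither method has a polynomial time bound. Safarina, Moriguchi, Mullin and Yamashita~\cite{SMMY} compared LP, SOCP and SDP relaxations, and proposed a steepest-ascent method modeled on M-convex minimization~\cite{Mur}. Their solutions were close to the conic bounds, but the theory that they obtained from Tseng's analysis~\cite{Tse} did not explain this. On one instance the optimal value lay between $25.207$ and $25.386$, while the theoretical interval for their randomized rounding was $[16.161,\,30.340]$. They noted that they had used little more than the positive semidefiniteness and nonnegativity of $A$, and they suggested that the pedigree might give sharper bounds.

General results on convex binary quadratic problems give guarantees of a different kind. Rounding a convex relaxation yields a constant ratio in the total objective value, as in Skutella~\cite{Sku} and Klimm et al.~\cite{KPRS}. Such a ratio says little when the relaxation is already accurate to a few percent. Diagonal shifts~\cite{HR,BEP} and ellipsoid bounds~\cite{BHS} strengthen the relaxation, but Section~6 shows that for general matrices no polynomial-time method approximates the remaining gap within a constant factor, unless $\mathrm{P}=\mathrm{NP}$.

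In this paper, we show that the pedigree removes this obstacle. We work mainly with the Lagrangian form of (\ref{eq:ED}), in which coancestry has a price $\lambda>0$. The \emph{gap} of a selection is the difference between its value and the SOCP bound. Our main result, Theorem~\ref{th:main}, finds in polynomial time a selection whose gap is at most
\[
32\,\frac{1+F}{1-F}
\]
times the smallest possible gap, if all inbreeding coefficients are at most $F<1$. It thereby determines the integrality gap of each individual instance up to this factor. The factor does not depend on $Z$, $N$, $g$, $\lambda$ or the number of generations. To our knowledge, no guarantee of this type was known for the ED problem. Theorem~\ref{th:constrained} transfers the result to (\ref{eq:ED}), at the cost of one swap in gain and a bounded violation of the constraint. Some violation is unavoidable, because even the feasibility of (\ref{eq:ED}) is NP-hard to decide.

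The main difficulty comes from overlapping generations. A couple is almost indistinguishable from the average of its many offspring, so $A$ can be nearly singular even without inbreeding. The SDP relaxation can then close an arbitrarily small fraction of the gap, and steepest ascent can stop arbitrarily far from the optimal gap. We overcome this with valid inequalities that pass the rounding errors of a selection down the pedigree. When generations are discrete and there is no inbreeding, we prove that the two tools of~\cite{SMMY} do work on the Lagrangian form, with the sharp factors $2$ and $9$.

Three ingredients are standard: pipage rounding~\cite{AS}, the ellipsoid method with cuts that are generated only when rounding fails~\cite{CFLP}, and the use of a vector that interpolates a sign pattern, as in the dual certificates of sparse recovery~\cite{CT}. The new ingredient is the construction of that vector from the pedigree, in a way that yields a \emph{linear} inequality.

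Section~2 defines the gap and evaluates the SDP relaxation. Section~3 derives the valid inequalities, and Section~4 turns them into an algorithm. Section~5 evaluates the steepest-ascent method. Section~6 gives the hardness results, and Section~7 concludes.

\subsection{Notation}
We write $e$ for the vector of all ones, $e_i$ for the $i$th unit vector, $\|x\|_A^2:=x^TAx$, and $A\bullet C:=\sum_{i,j}A_{ij}C_{ij}$. The set of coordinates that are not fixed is $V$, and we call its members \emph{free candidates}. The convex hull of $Y$ is
\[
X=\{x\in[0,1]^Z: e^Tx=N,\ x_k \mbox{ has its fixed value for } k\notin V\}.
\]
We assume $|Y|\ge2$, since otherwise there is nothing to choose. All data are rational. The fractionality of $x\in X$ is measured by
\[
\nu(x):=\sum_k x_k(1-x_k),\qquad \nu_A(x):=\sum_k A_{kk}x_k(1-x_k).
\]

\section{Conic relaxations and their gaps}

We number the pedigree so that parents precede their offspring. Let $P_{kj}$ be $\frac12$ times the number of times that $j$ is a parent of $k$. Then $P$ is nonnegative and strictly lower triangular, and its row sums are at most one. By Henderson~\cite{Hen} and Quaas~\cite{Qua},
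\begin{equation}\label{eq:A}
A=TDT^T,\qquad T:=(I-P)^{-1},\qquad D:=\mathrm{diag}(d_1,\ldots,d_Z).
\end{equation}
We have $0\le T_{ik}\le1$ and $T_{kk}=1$. For $i\ne k$, $T_{ik}>0$ holds only if $k$ is an ancestor of $i$. The inbreeding coefficient of $k$ is $F_k:=A_{kk}-1\in[0,1)$. The Mendelian sampling variance $d_k$ equals $1$ for a founder, $\frac34-\frac14F_s$ if only the parent $s$ is known, and $\frac12-\frac14(F_s+F_t)$ if the parents are $s$ and $t$. We put
\begin{equation}\label{eq:kappa}
a:=\max_{k\in V}A_{kk},\qquad d:=\min_{k\in V}d_k,\qquad \kappa:=\frac{16a}{d}.
\end{equation}
If $F_k\le F$ for all $k$, then $a\le1+F$ and $d\ge(1-F)/2$, so $\kappa\le32(1+F)/(1-F)$.

For $\lambda>0$, the Lagrangian function of (\ref{eq:ED}) is
\[
L_\lambda(x):=g^Tx/N-\lambda\,(x^TAx/N^2-2\theta)=2\lambda\theta-\frac{\lambda}{N^2}f(x),
\qquad f(x):=x^TAx-b^Tx,
\]
where $b=(N/\lambda)g$. We allow any $b\in\mathbb{Q}^Z$, and call
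\begin{equation}\label{eq:P}
\min\{f(y):y\in Y\}
\end{equation}
the \emph{Lagrangian form} of the ED problem. Let $x^*$ minimize $f$ over $X$ and let $f_{SOCP}:=f(x^*)$. This number is rational and computable in polynomial time~\cite{KTK}. We define
\[
\gap(x):=f(x)-f_{SOCP},\qquad \gap^*:=\min_{y\in Y}\gap(y).
\]
Since $\nabla f(x^*)^T(x-x^*)\ge0$ on $X$, we have
\begin{equation}\label{eq:strong}
\gap(x)\ge\|x-x^*\|_A^2\qquad(x\in X).
\end{equation}
In the examples below we often prescribe $x^*\in X$ and take $b=2Ax^*$. Then (\ref{eq:strong}) is an equality.

We first recall pipage rounding~\cite{AS} in the two versions that we need.

\begin{LEMM}\label{le:round}
Let $x\in X$ be rational. In polynomial time we can compute
\begin{enumerate}
\item[(i)] $y\in Y$ with $f(y)\le f(x)+\nu_A(x)$;
\item[(ii)] $y\in Y$ with $f(y)\le f(x)+2\nu_A(x)$ and $|g^Ty-g^Tx|\le\max_{V}g_i-\min_{V}g_i$.
\end{enumerate}
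\end{LEMM}

\begin{proof}
(i) If $x\notin Y$, it has two fractional coordinates $i,j$. Along $e_i-e_j$, the quadratic coefficient of $f+\nu_A$ is $-2A_{ij}\le0$. Hence we can move to one end of the feasible segment without increasing $f+\nu_A$. This makes one more coordinate integral. We repeat until $\nu_A=0$.

(ii) While there are three fractional coordinates, take $\delta\ne0$ supported on them with $e^T\delta=g^T\delta=0$. Its positive and negative parts $\delta^\pm$ each have at most two nonzero entries. Since $A$ is nonnegative and positive semidefinite,
\[
\|\delta\|_A^2\le\|\delta^+\|_A^2+\|\delta^-\|_A^2\le2\sum_kA_{kk}\delta_k^2 .
\]
So $f+2\nu_A$ is concave along $\delta$, and we move to the better end of the segment. When only two fractional coordinates remain, we make one such move along $e_i-e_j$. Only this last move changes $g^Tx$, and it does so by at most $|g_i-g_j|$. Each move adds polynomially many bits to a common denominator.
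\end{proof}

After an affine change of variables, the SDP relaxation of~\cite{SMMY} takes the following form for (\ref{eq:P}):
\[
f_{SDP}:=\min\{f(x)+A\bullet C:\ x\in X,\ C\succeq O,\ e^TCe=0,\ C_{kk}=x_k(1-x_k)\mbox{ for all }k\}.
\]
The next theorem applies the diagonal shift of~\cite{HR,BEP} with the Mendelian variances.

\begin{THEO}\label{th:sdp}
Suppose that no free candidate is an ancestor of another one, and let $\kappa_0:=\max_{k\in V}A_{kk}/d_k$. Then $f_{SDP}-f_{SOCP}\ge\gap^*/\kappa_0$, and a selection with $\gap(y)\le\kappa_0\,\gap^*$ can be computed in polynomial time. Without inbreeding, $\kappa_0\le2$, and the fraction $\frac12$ in the SDP bound is sharp.
\end{THEO}

\begin{proof}
For $k\in V$, the $k$th column of $T$ agrees with $e_k$ on $V$. Hence (\ref{eq:A}) gives
$A_{VV}\succeq\mathrm{diag}(d_k:k\in V)$. Therefore
\[
\psi(x):=\gap(x)+\sum_{k\in V}d_kx_k(1-x_k)
\]
is convex on $X$. Also $f_{SDP}-f_{SOCP}\ge\min_X\psi$, because a feasible $C$ vanishes outside $V\times V$. As $\psi=\gap$ on $Y$, we have $\min_X\psi\le\gap^*$. Applying Lemma~\ref{le:round}(i) to a minimizer of $\psi$ gives $y\in Y$ with $\gap^*\le\gap(y)\le\kappa_0\min_X\psi$. Both assertions follow.

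For sharpness, take $m$ couples of founders with two offspring each. Let only the offspring be candidates, and let $N=1$ and $b=0$. By symmetry every candidate has $x_k^*=1/(2m)$, so $\gap^*=1-3/(4m)$. Let $C$ have the block $v\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on each pair of sibs, where $v=x_k^*(1-x_k^*)$. Then $(x^*,C)$ is feasible and $A\bullet C=mv<\frac12$. Now let $m\to\infty$.
\end{proof}

The assumption on ancestors cannot be dropped.

\begin{EXAM}\label{ex:sdp}
Take two couples of founders with $m\ge2$ offspring each. Everyone is a free candidate, and $N=2$. By (\ref{eq:A}),
\begin{equation}\label{eq:family}
\|\Delta\|_A^2=\sum_{p\ \mathrm{founder}}\Bigl(\Delta_p+\frac12\sum_{c\ \mathrm{child\ of}\ p}\Delta_c\Bigr)^2+\frac12\sum_{c\ \mathrm{offspring}}\Delta_c^2 .
\end{equation}
Let $x^*$ be $\frac12(1-1/m)$ on founders and $1/m^2$ on offspring. A selection that contains an offspring has gap at least $\frac12(1-1/m^2)^2>\frac14$. A selection of two founders has gap at least $1$. So $\gap^*>\frac14$.

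Now let $\xi_k=\pm\sqrt{x_k^*(1-x_k^*)}$, with the plus sign on the first couple and on the offspring of the second couple, and the minus sign elsewhere. Then $e^T\xi=0$, and every founder term of (\ref{eq:family}) vanishes for $\Delta=\xi$. So $(x^*,\xi\xi^T)$ is feasible, and $f_{SDP}-f_{SOCP}\le\|\xi\|_A^2<1/m$. The SDP relaxation closes less than a fraction $4/m$ of the gap, although nobody is inbred.
\end{EXAM}

\section{Valid inequalities from the pedigree}

For any $\Delta,h\in\R^Z$, expanding $\|\Delta-A^{-1}h\|_A^2\ge0$ and using (\ref{eq:A}) gives
\begin{equation}\label{eq:dual}
\|\Delta\|_A^2\ \ge\ 2h^T\Delta-\sum_k\frac{(h_k-(Ph)_k)^2}{d_k}.
\end{equation}
Thus a test vector $h$ costs nothing at an individual where it equals the parental average. Our first use of (\ref{eq:dual}) shows that $A$ is never nearly singular on differences of selections.

\begin{LEMM}\label{le:integer}
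If $y,y'\in Y$ differ in $r$ coordinates, then $\|y-y'\|_A^2\ge dr/4$.
\end{LEMM}

\begin{proof}
Let $\Delta=y-y'$. In pedigree order, put $h_k=\Delta_k$ if $\Delta_k\ne0$, and $h_k=(Ph)_k$ otherwise. By induction $|h_k|\le1$. So $h^T\Delta=r$, and the sum in (\ref{eq:dual}) is at most $4r/d$. Now apply (\ref{eq:dual}) to $(d/4)h$.
\end{proof}

An algorithm needs more than this. It must compare a selection $y$ with a \emph{fractional} point $x$, and the lower bound must be affine in $y$. The many small entries of $y-x$ can then cancel its few large ones. We limit this cancellation by damping the test vector at each individual in proportion to its fractionality.

Fix $x\in X$, and define
\[
w_k:=\min\{x_k,1-x_k\},\qquad
s_k:=\begin{cases}+1&x_k\le\frac12,\\-1&x_k>\frac12,\end{cases}\qquad
z_k(u):=\begin{cases}u_k&s_k=+1,\\1-u_k&s_k=-1,\end{cases}
\]
for $u\in\R^Z$. Then $z(x)=w$ and $u_k-x_k=s_k(z_k(u)-w_k)$. For $y\in Y$, the binary vector $z(y)$ marks where $y$ differs from the nearest rounding of $x$. From the youngest individual to the oldest, compute
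\begin{equation}\label{eq:pi}
\pi_j:=w_j+\sum_{k>j}P_{kj}(1-2w_k)\pi_k .
\end{equation}
The \emph{pedigree cut} at $x$ is the affine function
\begin{equation}\label{eq:cut}
\ell_x(u):=f(x)+\nabla f(x)^T(u-x)+\frac d{16}\sum_k\Bigl[(3+w_k^2-4\pi_k)\,z_k(u)-w_k^2\Bigr].
\end{equation}

\begin{THEO}\label{th:cut}
For every pedigree and every $x\in X$,
\[
\ell_x(y)\le f(y)\quad\mbox{for all }y\in Y,\qquad\qquad \ell_x(x)\ge f(x)+\frac d{16}\,\nu(x).
\]
Given $D$, the coefficients of $\ell_x$ can be computed in $O(Z)$ arithmetic operations.
\end{THEO}

\begin{proof}
For $z\in\R^Z$, define $H(z)\in\R^Z$ in pedigree order by
\begin{equation}\label{eq:H}
H_k(z):=z_k+(1-2w_k)\,(PH(z))_k .
\end{equation}
With $M:=\mathrm{diag}(1-2w_k)$, we have $H(z)=(I-MP)^{-1}z$ and $\pi=(I-P^TM)^{-1}w$. Hence $\pi^Tz=w^TH(z)$. The last term of (\ref{eq:cut}) is therefore $q(z(u))$, where
\begin{equation}\label{eq:q}
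q(z):=\frac d{16}\sum_k\Bigl[3z_k-4w_kH_k(z)-w_k^2(1-z_k)\Bigr].
\end{equation}

[Validity] Let $y\in Y$ and $z=z(y)$. Since $f(y)=f(x)+\nabla f(x)^T(y-x)+\|y-x\|_A^2$, it is enough to show $\|y-x\|_A^2\ge q(z)$. In pedigree order, put
\[
h_k:=\begin{cases}s_k&\mbox{if }z_k=1,\\(1-2w_k)(Ph)_k&\mbox{if }z_k=0.\end{cases}
\]
We have $0\le1-2w_k\le1$, and $P$ is nonnegative with row sums at most one. So induction gives both
\[
|h_k|\le1\qquad\mbox{and}\qquad|h_k|\le H_k(z).
\]
Since $z_ks_kh_k=z_k$, the second bound yields
\begin{equation}\label{eq:benefit}
h^T(y-x)=\sum_ks_kh_k(z_k-w_k)\ge\sum_k\bigl(z_k-w_kH_k(z)\bigr).
\end{equation}
By the first bound, $|h_k-(Ph)_k|$ is at most $2$ if $z_k=1$, and at most $2w_k$ if $z_k=0$. For $k\notin V$ we have $z_k=w_k=0$, so this difference vanishes. Hence
\begin{equation}\label{eq:cost}
\sum_k\frac{(h_k-(Ph)_k)^2}{d_k}\le\frac4d\sum_k\bigl(z_k+w_k^2(1-z_k)\bigr).
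\end{equation}
Applying (\ref{eq:dual}) to $(d/8)h$, and then (\ref{eq:benefit}) and (\ref{eq:cost}), we obtain
\[
\|y-x\|_A^2\ge\frac d4\sum_k\bigl(z_k-w_kH_k(z)\bigr)-\frac d{16}\sum_k\bigl(z_k+w_k^2(1-z_k)\bigr)=q(z).
\]

[Value at $x$] We claim that $H_k(w)\le\frac12$ for all $k$. If this holds for the parents of $k$, then (\ref{eq:H}) gives $H_k(w)\le w_k+\frac12(1-2w_k)=\frac12$. The claim follows by induction. Therefore
\[
\ell_x(x)-f(x)=q(w)\ge\frac d{16}\sum_k\bigl[w_k-w_k^2(1-w_k)\bigr]\ge\frac d{16}\sum_kw_k(1-w_k)=\frac d{16}\,\nu(x).
\]

[Cost] The matrix $P$ has at most $2Z$ nonzero entries. So (\ref{eq:pi}) takes $O(Z)$ operations. The product $Ax$ takes two triangular solves of the same cost, as observed by Colleau~\cite{Col}.
\end{proof}

\begin{REMA}
The bound $H_k(w)\le\frac12$ is what makes the result independent of depth. An individual that is likely to be rounded the other way also damps, by a matching amount, what it receives from its ancestors. The coefficient $d/16$ is optimal up to a constant. Indeed, let $N=1$, and let $x$ be $\frac12$ on two full sibs that are the only candidates. The average of $f$ over the two selections is $f(x)+d\,\nu(x)$, and no valid affine function can exceed this value at $x$.
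\end{REMA}

\section{A cutting-plane method with rounding}

Let $\varphi$ be the maximum of at most two rational affine functions. We take $\varphi=0$ for problem (\ref{eq:P}), and use another choice for (\ref{eq:ED}). Define
\[
\Phi(x):=\max\Bigl\{\gap(x)+\frac d{16}\,\nu(x),\ \varphi(x)\Bigr\}.
\]
This function need not be convex. Nevertheless, the cuts let us find a fractional point that is essentially as good for $\Phi$ as every selection. For $x\in X$, let $m_x:=\ell_x-f_{SOCP}$ if the first term attains the maximum in $\Phi(x)$. Otherwise let $m_x$ be an affine piece of $\varphi$ that is active at $x$. By Theorem~\ref{th:cut},
\begin{equation}\label{eq:m}
m_x(x)\ge\Phi(x),\qquad m_x(y)\le\Phi(y)\quad(y\in Y).
\end{equation}

We use the central-cut ellipsoid method in the following form~\cite[Section 3.2]{GLS}. It is given a ball of radius $R$ in $\R^n$, a number $\omega>0$, and an oracle that answers each query point with a rational half-space having that point on its boundary. The number and the bit size of the queries are polynomial in $n$, $\log R$ and $\log(1/\omega)$, and the method runs in oracle-polynomial time. When it stops, every convex body in the ball that lies in all the returned half-spaces has volume at most $\omega$.

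\begin{ALGO}\label{al:main}
A cutting-plane method with rounding, for a tolerance $\varepsilon>0$
\begin{enumerate}
\item[Step 1:] Compute $D$ and $f_{SOCP}$.
\item[Step 2:] Run the ellipsoid method in the affine hull of $X$, with $\omega$ as in the proof of Lemma~\ref{le:ellipsoid}. Answer a query $x\notin X$ by a violated bound constraint, shifted to pass through $x$. Answer a query $x\in X$ by $\{u:m_x(u)\le m_x(x)\}$. If $m_x$ is constant on $X$, end this step.
\item[Step 3:] Among the queries in $X$, let $\bar x$ be one with the smallest value of $\Phi$.
\item[Step 4:] Round $\bar x$ to $\hat y\in Y$ by Lemma~\ref{le:round}, and output $\hat y$.
\end{enumerate}
\end{ALGO}

\begin{LEMM}\label{le:ellipsoid}
Steps 1--3 take time polynomial in the input size and $\log(1/\varepsilon)$, and they find $\bar x\in X$ with $\Phi(\bar x)\le\min_{y\in Y}\Phi(y)+\varepsilon$.
\end{LEMM}

\begin{proof}
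Let $n=|V|$, and let $y^*$ minimize $\Phi$ over $Y$. By dropping the fixed coordinates and one free coordinate, we regard $X$ as a subset of $[0,1]^{n-1}$. Since $|Y|\ge2$, the point of $X$ whose free coordinates are all equal has them in $[1/n,1-1/n]$. So $X$ contains a cube of side $1/n^2$.

From $0\le(I-MP)^{-1}\le T$ entrywise, we get $0\le\pi_k\le Z$. Hence we can compute a number $B\ge\varepsilon$ of polynomial size such that $|m_x(u)-m_x(u')|\le B$ for all $x,u,u'\in X$. Put
\[
K:=y^*+(\varepsilon/B)(X-y^*)\subseteq X,\qquad \omega:=\tfrac12\bigl(\varepsilon/(Bn^2)\bigr)^{n-1}.
\]
The volume of $K$ exceeds $\omega$.

Suppose that no query $x\in X$ satisfies $\Phi(x)\le\Phi(y^*)+\varepsilon$. For each query $x\in X$ and each $u\in K$, (\ref{eq:m}) then gives
\[
m_x(u)\le m_x(y^*)+\varepsilon\le\Phi(y^*)+\varepsilon<\Phi(x)\le m_x(x).
\]
So no $m_x$ is constant on $X$, and $K$ lies in every returned half-space. This contradicts the volume bound.
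\end{proof}

We can now state the main result.

\begin{THEO}\label{th:main}
There is a deterministic polynomial-time algorithm that, for every pedigree and every instance of the Lagrangian form (\ref{eq:P}), returns $\hat y\in Y$ with
\[
\gap^*\le\gap(\hat y)\le\kappa\,\gap^*,
\]
where $\kappa$ is defined in (\ref{eq:kappa}). If all inbreeding coefficients are at most $F<1$, then $\kappa\le32(1+F)/(1-F)$.
\end{THEO}

\begin{proof}
Run Algorithm~\ref{al:main} with $\varphi=0$ and Lemma~\ref{le:round}(i). On $Y$ we have $\Phi=\gap$. Since $\gap(\bar x)\ge0$ and $\kappa\ge1$,
\[
\gap(\hat y)\le\gap(\bar x)+a\,\nu(\bar x)\le\kappa\,\Phi(\bar x)\le\kappa\,(\gap^*+\varepsilon).
\]
The numbers $\gap(y)$ and $\kappa\,\gap(y)$, for $y\in Y$, have a common denominator $Q$ of polynomial size. It can be computed from $A$, $b$, $\kappa$ and $f_{SOCP}$. Choosing $\varepsilon<1/(\kappa Q)$ removes the additive term.
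\end{proof}

A small gap also forces the output to agree with an optimal selection almost everywhere.

\begin{CORO}
The selection $\hat y$ of Theorem~\ref{th:main} differs from each optimal solution of (\ref{eq:P}) in at most $(4/d)(1+\sqrt\kappa)^2\,\gap^*$ coordinates.
\end{CORO}

\begin{proof}
For an optimal $y^*$, (\ref{eq:strong}) gives $\|\hat y-y^*\|_A\le(\sqrt\kappa+1)\sqrt{\gap^*}$. Now apply Lemma~\ref{le:integer}.
\end{proof}

We return to the constrained problem (\ref{eq:ED}), and assume that it is feasible. Put
\[
U_\lambda:=\max_{x\in X}L_\lambda(x),\qquad \Gamma_\lambda:=U_\lambda-OPT_{ED},\qquad
\sigma:=\frac1N\Bigl(\max_Vg_i-\min_Vg_i\Bigr).
\]
By convex duality, $\inf_{\lambda>0}U_\lambda=OPT_{SOCP}$. So if $\lambda$ is an optimal multiplier of the SOCP relaxation, $\Gamma_\lambda$ is exactly the integrality gap $OPT_{SOCP}-OPT_{ED}$. The number $\sigma$ bounds the change in gain caused by one swap.

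\begin{THEO}\label{th:constrained}
Suppose that (\ref{eq:ED}) is feasible, and let $\lambda>0$ be rational. In deterministic polynomial time we can compute $\hat y\in Y$ such that
\[
\frac{g^T\hat y}N\ge OPT_{ED}-\sigma,\qquad
\lambda\Bigl(\frac{\hat y^TA\hat y}{N^2}-2\theta\Bigr)\le(2\kappa+1)\Gamma_\lambda+\sigma .
\]
Moreover, no $x\in X$ with $x^TAx\le\hat y^TA\hat y$ has a gain above $g^T\hat y/N+2\kappa\Gamma_\lambda$.
\end{THEO}

\begin{proof}
Let $\tau:=\lambda/N^2$, so that $U_\lambda-L_\lambda(x)=\tau\,\gap(x)$. Take $\varphi(x):=|U_\lambda-g^Tx/N|/\tau$. An optimal solution $y$ of (\ref{eq:ED}) has $L_\lambda(y)\ge OPT_{ED}$, hence $\Phi(y)=\Gamma_\lambda/\tau$. Run Algorithm~\ref{al:main} with Lemma~\ref{le:round}(ii). Then $\tau\Phi(\bar x)\le\Gamma_\lambda+\tau\varepsilon$. As in the proof of Theorem~\ref{th:main}, a sufficiently small $\varepsilon$ of polynomial size gives
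\[
\tau\,\gap(\hat y)\le2\kappa\Gamma_\lambda,\qquad |U_\lambda-g^T\hat y/N|\le\Gamma_\lambda+\sigma .
\]
The bound on the gain is immediate. The bound on the violation follows from
\[
\lambda(\hat y^TA\hat y/N^2-2\theta)=g^T\hat y/N-U_\lambda+\tau\,\gap(\hat y).
\]
Finally, if $x\in X$ and $x^TAx\le\hat y^TA\hat y$, then $g^T(x-\hat y)/N\le L_\lambda(x)-L_\lambda(\hat y)\le\tau\,\gap(\hat y)$.
\end{proof}

\section{Theoretical evaluation of the steepest-ascent method}

The method of~\cite{SMMY} selects the largest entries of a relaxed solution, and then repeats the best swap of a selected and an unselected free candidate. It penalizes only the positive part of the violation. Here we analyze the same method applied to $L_\lambda$. It stops at a \emph{local optimum} of (\ref{eq:P}), that is, at a selection where no swap decreases $f$.

For an M-convex function every local optimum is global~\cite{Mur}. The function $f$ is not M-convex in general, but it can satisfy the exchange property up to a factor smaller than two, and this is enough. We say that the \emph{generations are discrete} if every free candidate has two known parents, and none of these parents is an ancestor of another one. Then no free candidate is an ancestor of another one, either. Let $\rho(u,v):=\|e_u-e_v\|_A^2$.

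\begin{LEMM}\label{le:exchange}
Suppose that the generations are discrete and that all inbreeding coefficients are at most $F\le1/11$. Let $\gamma:=(3-F)/(2-2F)$. For $y,y'\in Y$, the individuals selected only by $y$ can be paired with those selected only by $y'$ so that
\[
\sum_{\mathrm{pairs}\ (u,v)}\rho(u,v)\le\gamma\,\|y'-y\|_A^2 .
\]
\end{LEMM}

\begin{proof}
Let $\Delta=y'-y$, let $S$ be its support, and let $d_0=(1-F)/2$. Regard each $u\in S$ as an edge with sign $\Delta_u$ that joins its two parents. These parents are distinct, since selfing would give $F_u\ge\frac12$. Let $\Delta(p)$ be the sum of the signs at the parent $p$. Discreteness gives $(T^T\Delta)_u=\Delta_u$ for $u\in S$, and $(T^T\Delta)_p=\Delta(p)/2$. By (\ref{eq:A}) and the integrality of $\Delta(p)$,
\begin{equation}\label{eq:energy}
\|\Delta\|_A^2\ge\sum_{u\in S}d_u+\frac{d_0}4\sum_p|\Delta(p)| .
\end{equation}

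At each $p$, link positive to negative edges until only $|\Delta(p)|$ edge ends remain unlinked. This splits $S$ into alternating trails. The closed trails have even length, and there are $\frac12\sum_p|\Delta(p)|$ open trails. Pair consecutive edges along each trail. At most one edge is left over in each open trail. Equally many leftover edges have each sign, and we pair these arbitrarily.

If $u$ and $v$ share a parent, and their other parents are $p$ and $p'$, then
\[
\rho(u,v)=d_u+d_v+\tfrac14\|e_p-e_{p'}\|_A^2\le d_u+d_v+\tfrac12(1+F)\le\gamma\,(d_u+d_v).
\]
A leftover pair has $\rho(u,v)\le A_{uu}+A_{vv}$. Since $F\le1/11$, each leftover edge $u$ satisfies
\[
A_{uu}\le1+F\le\tfrac38(3-F)=\tfrac32\gamma d_0\le\gamma\,(d_u+d_0/2).
\]
Summing over all pairs and comparing with (\ref{eq:energy}) proves the lemma.
\end{proof}

\begin{THEO}\label{th:local}
Suppose that the generations are discrete and that all inbreeding coefficients are at most $F\le1/11$. Then every local optimum $y$ of (\ref{eq:P}) satisfies
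\[
\gap(y)\le\Bigl(\frac{3-F}{1-3F}\Bigr)^2\gap^* .
\]
For $F=0$ the factor is $9$, and it is attained.
\end{THEO}

\begin{proof}
Let $y^*$ be optimal and let $\Delta=y^*-y$. Put $\alpha=\sqrt{\gap(y)}$ and $\beta=\sqrt{\gap^*}$. We may assume $\alpha>0$. For each pair $(u,v)$ of Lemma~\ref{le:exchange}, local optimality gives $\nabla f(y)^T(e_v-e_u)+\rho(u,v)\ge0$. Summing, we get $\nabla f(y)^T\Delta\ge-\gamma\|\Delta\|_A^2$. With (\ref{eq:strong}), this yields
\[
\alpha^2-\beta^2=-\nabla f(y)^T\Delta-\|\Delta\|_A^2\le(\gamma-1)\|\Delta\|_A^2\le(\gamma-1)(\alpha+\beta)^2 .
\]
Hence $(2-\gamma)\alpha\le\gamma\beta$, and $\gamma/(2-\gamma)=(3-F)/(1-3F)$.

For sharpness, cross two founder sires with two founder dams. Let the four offspring, one from each cross, be the candidates, and let $N=2$. Let $y$ and $y^*$ be the two selections of unrelated offspring, and prescribe $x^*=(y+3y^*)/4$. By (\ref{eq:family}), $y^*$ has gap $1/8$ and the other five selections have gap $9/8$. Since $y^*$ is two swaps away from $y$, the selection $y$ is a local optimum.
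\end{proof}

With overlapping generations there is no such bound, even if the method starts from the SOCP solution.

\begin{EXAM}\label{ex:local}
Take one couple of founders with $m\ge5$ offspring. Everyone is a free candidate, and $N=2$. Let $x^*$ be $2/m$ on the offspring and $0$ on the founders. By (\ref{eq:family}), the couple has gap $2/m$, two sibs have gap $1-2/m$, and a founder with an offspring has gap $1$. Sorting $x^*$ selects two sibs, and no swap improves this selection. Its gap is $(m-2)/2$ times the optimal gap.
\end{EXAM}

\section{Limits of approximation}

The last theorem shows that the factor in Theorem~\ref{th:main} cannot be brought arbitrarily close to one, and that the pedigree is indispensable.

\begin{THEO}\label{th:hard}
Unless $\mathrm{P}=\mathrm{NP}$, the following statements hold.
\begin{enumerate}
\item[(i)] There is a constant $c>1$ such that no polynomial-time algorithm guarantees $\gap(y)\le c\,\gap^*$, even for non-inbred pedigrees with three discrete generations. The feasibility of (\ref{eq:ED}) cannot be decided in polynomial time for these pedigrees.
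\item[(ii)] If $A$ may be any nonnegative positive definite matrix with unit diagonal, no polynomial-time algorithm guarantees $\gap(y)\le2^Z\gap^*$.
\end{enumerate}
\end{THEO}

\begin{proof}
(i) There is $\eta>0$ for which the following problem is NP-hard~\cite{BK}. Given a graph of maximum degree three and an integer $N$, distinguish whether its independence number is at least $N$ or at most $(1-\eta)N$.

Create a founder for each edge and a candidate for each vertex. Each candidate has two parents of its own. Its four grandparents are the founders of its incident edges, completed by new founders. Nobody is inbred. For distinct candidates, $A_{uv}=1/16$ if the vertices are adjacent, and $A_{uv}=0$ otherwise. With $b=0$, a selection that spans $r$ edges has $f(y)=N+r/8$.

In the first case the minimum of $f$ over $Y$ is $N$. Since $f_{SOCP}\ge0$, an algorithm with factor $c$ returns $f(y)\le cN$. In the second case every selection spans at least $\eta N$ edges, so $f(y)\ge(1+\eta/8)N$. Any $c<1+\eta/8$ therefore separates the two cases. So does the feasibility of (\ref{eq:ED}) with $2\theta=1/N$.

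(ii) Take an instance of the NP-complete problem Exact Cover by 3-Sets~\cite{GJ}, with triples $S_1,\ldots,S_Z$ in a set of size $3N$. Put
\[
G_{ij}:=|S_i\cap S_j|/3,\qquad t:=2^{-Z}/(4N),\qquad A:=(1-t)G+tI,\qquad b:=0,
\]
and let all indices be free. For $x\in X$, the number $3x^TGx$ is a sum of squares of $3N$ numbers whose sum is $3N$. Hence $x^TGx\ge N$, and $f_{SOCP}\ge(1-t)N$.

Suppose that an exact cover exists. It has $f=N$, so $f_{SOCP}\le N$ and $2^Z\gap^*\le2^ZtN=\frac14$. A selection that is not an exact cover has $f\ge N+\frac23(1-t)$, so its gap exceeds $\frac14$. The algorithm must therefore return an exact cover whenever there is one.
\end{proof}

\section{Conclusion and Future Directions}

We proved that, under bounded inbreeding, the integrality gap of each instance of the Lagrangian ED problem can be approximated within a constant factor in polynomial time, together with a selection that attains the bound. This supplies bounds of the kind sought in~\cite{SMMY}: they are derived from the pedigree, and no polynomial-time method can provide them from positive definiteness and nonnegativity alone unless $\mathrm{P}=\mathrm{NP}$. For discrete generations without inbreeding, we also found the exact worst-case behavior of the SDP relaxation and of local optima of the swap method.

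Our factor grows as $F$ approaches one, so the result is weak for candidates whose parents are both almost completely inbred. We do not know whether an absolute constant is possible for all pedigrees. The best constant for non-inbred pedigrees also remains open.

A second direction is computational. The ellipsoid method serves only to prove polynomiality, and we have not carried out numerical tests. The cuts (\ref{eq:cut}) are cheap to generate, however. Taking $b=0$ turns them into linear inequalities $\ell_x(y)\le2\theta N^2$ that are valid for (\ref{eq:ED}), and these can be added to the branch-and-bound methods of~\cite{MB,SMY}.

\end{document}
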